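# Sharp Worst-Case Disturbance Bounds for Nonlinear Model Predictive Control with Intermittent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual-mode model predictive control of input-constrained nonlinear continuous-time systems with bounded additive disturbances. The state is measured exactly, but only at isolated instants, until it is found in a terminal ball of radius $\varepsilon$. The dynamics are one-sided Lipschitz with constant $L$, and a local controller contracts the ball at rate $\lambda$. If a nominal trajectory reaches the radius $\varepsilon_f\le\varepsilon$ in time $T$, our event-triggered scheme tolerates every disturbance bound below $\min\{\lambda\varepsilon,(\lambda\varepsilon+L(\varepsilon-\varepsilon_f))e^{-LT}\}$. In the worst case over plants with these constants, no controller exceeds this threshold, and the scheme comes arbitrarily close to the best arrival time. This improves a theorem of Hashimoto, Adachi and Dimarogonas. Suppose next that some causal controller reaches the ball by time $T$ under all disturbances of size $\beta\le\lambda\varepsilon$. Given a tube generated by that controller, and sampling with period $\delta$ on $[0,T]$, the same scheme tolerates every bound below $\beta e^{-L\delta}$. For a fixed bound $0<w_{\max}<\beta<\lambda\varepsilon$, the optimal worst-case number of measurements is $LT/\ln(\beta/w_{\max})+O(1)$ as $T\to\infty$.

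## 1 Introduction

Event-triggered and self-triggered control save sensing and computation by acting only when necessary. The saving matters most for Model Predictive Control (MPC), where each update involves an Optimal Control Problem (OCP). Since the plant runs in open loop between measurements, a central question is how large a disturbance such a scheme can withstand.

For nonlinear continuous-time systems, most answers build on the terminal regions and dual-mode controllers of [2,3]; see, e.g., [4]. Our starting point is the work of Hashimoto, Adachi and Dimarogonas [1], who combine a shrinking horizon with intermittent sampling. Let $L$ be a Lipschitz constant of the dynamics, and let a local controller contract a ball $\Phi$ of radius $\varepsilon$ at rate $\lambda$. Let $T$ be the time at which the first optimal trajectory reaches the radius $\varepsilon_f<\varepsilon$. For a parameter $0<\alpha<1$, Theorem 2 of [1] states that the state enters $\Phi$ by time $T/\alpha$, and stays there, if the disturbance is bounded by
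$$\tilde w_{\max}=(1-\alpha)\lambda\varepsilon_f e^{-LT}.\tag{1}$$
How to relax this restriction is left open in [1, Section 6].

Later work has introduced integral-type triggers [5], adaptive horizons and thresholds [6,7], and dynamic intermittent sampling [8]. These papers give sufficient conditions, and we know of no matching impossibility result. Tube MPC [9,10] avoids the exponential growth of prediction errors, but it assumes incremental stabilizability and, in continuous time, applies feedback between updates. For linear discrete-time plants, [11] computes robust controllable sets for each sampling period separately. In the setting of finite abstractions, Liu [12] trades a gap between two disturbance bounds against a small sampling period.

In this paper, we determine how far (1) can be relaxed. We keep the cost and the nominal prediction model of [1], and change the terminal constraint and the sampling rule. A one-sided Lipschitz condition suffices. As in [1], measurements are exact, there are no state constraints, and the local controller takes over in $\Phi$. The contributions are as follows.

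1. From nominal feasibility alone, the scheme tolerates every disturbance bound below
$$w^*=\min\big\{\lambda\varepsilon,\ \big(\lambda\varepsilon+L(\varepsilon-\varepsilon_f)\big)e^{-LT}\big\}.\tag{2}$$
No controller can guarantee a larger threshold from these constants, and our arrival time is arbitrarily close to the best that can be guaranteed. Under (1), it can be made smaller than both $T/\alpha$ and $T+L^{-1}\ln(1/\alpha)$ (Corollary 1 and Theorem 3).

2. For an individual plant, the scheme competes with every causal controller, including those that measure continuously. Suppose that such a controller reaches $\Phi$ by time $T$ under disturbances of size $\beta\le\lambda\varepsilon$, and that its tube is available. Then every bound below $\beta e^{-L\delta}$ is tolerated, where $\delta$ is the sampling period on $[0,T]$ (Corollary 2). The sampling period thus replaces the horizon in the exponent, whatever the gain or regularity of that controller.

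3. The factor $e^{-L\delta}$ is optimal over long horizons. For a fixed disturbance bound $0<w_{\max}<\beta<\lambda\varepsilon$, we find the worst-case number of measurements up to an additive constant, allowing adaptive sampling times (Theorem 4 and Corollary 3).

Both guarantees are cases of one result, Theorem 2. Its proof uses the stable bridges and the extremal-shift argument of Krasovskii and Subbotin [13]. It also uses a radial extension of the local controller, in the spirit of classical estimates for minimum-time functions [14]. The geometric convergence of our last sampling steps has a counterpart in pursuit games with simple motion, where sparse observations preserve the capture time [15,16,17]. What we add are the explicit bounds for nonlinear plants and the matching converses.

Section 2 states the assumptions and the OCP, and Section 3 treats feasibility. The algorithm is given in Section 4. Section 5 proves the main theorem and its converses. Section 6 contains an example, and Section 7 concludes.

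**Notations.** For a fixed $P_f\succ0$, we write $\langle x,y\rangle=x^{\mathsf T}P_fy$, $\|x\|=\langle x,x\rangle^{1/2}$ and $\mathcal B(r)=\{x:\|x\|\le r\}$. Sums of sets are Minkowski sums. We put $[a]_+=\max\{a,0\}$, $\ln_+a=\ln\max\{a,1\}$ and $c(t)=(e^{Lt}-1)/L$. Note that
$$c(s+t)=e^{Lt}c(s)+c(t).\tag{3}$$

## 2 Problem formulation

### 2.1 Dynamics and optimal control problem

The plant is
$$\dot x=f(x,u)+w,\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in\mathcal U,\qquad \|w(t)\|\le w_{\max},\tag{4}$$
with measurable $u$ and $w$. Trajectories with $w=0$ are called nominal and are denoted by $\hat x$.

**Assumption 1.** The set $\mathcal U\subset\mathbb R^m$ is compact, $f$ is continuously differentiable, and for some $L>0$,
$$\langle x-y,f(x,u)-f(y,u)\rangle\le L\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n,\ u\in\mathcal U.$$

**Assumption 2.** There are $\varepsilon,\lambda>0$ and a Lipschitz map $\kappa:\Phi\to\mathcal U$, where $\Phi=\mathcal B(\varepsilon)$, such that $\langle x,f(x,\kappa(x))\rangle\le-\lambda\|x\|^2$ on $\Phi$.

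Both assumptions hold in the setting of [1]. Any positive Lipschitz constant of $f$ in $x$ serves as $L$. Lemma 1 of [1] provides $\kappa(x)=Kx$ with $2\langle x,f(x,Kx)\rangle\le-\frac12x^{\mathsf T}(Q+K^{\mathsf T}RK)x$ on $\Phi$, where $Q,R$ are the cost weights. This gives Assumption 2 with
$$\lambda=\tfrac14\lambda_{\min}\big(P_f^{-1/2}(Q+K^{\mathsf T}RK)P_f^{-1/2}\big),$$
which is the constant in (1).

Assumption 1 implies $\frac{d}{dt}\|x\|\le L\|x\|+\max_{u\in\mathcal U}\|f(0,u)\|+\|w\|$ almost everywhere. Solutions therefore exist for all $t\ge0$ and are bounded on bounded intervals, uniformly in the input. A disturbed and a nominal trajectory with the same input satisfy
$$\|x(t+\delta)-\hat x(t+\delta)\|\le e^{L\delta}\|x(t)-\hat x(t)\|+w_{\max}c(\delta).\tag{5}$$

Put $\rho=(L+\lambda)\varepsilon$. The local controller turns out to be useful up to the radius $\rho/L$, which exceeds $\varepsilon$.

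**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(i) The set $\Phi$ is positively invariant under $u=\kappa(x)$ if $\|w(t)\|\le\lambda\varepsilon$.*

*(ii) For $\varepsilon<\|x\|<\rho/L$, let*
$$\tau(x)=\frac1L\ln\frac{\lambda\varepsilon}{\rho-L\|x\|}>0.$$
*Some nominal trajectory with $\hat x(0)=x$ satisfies $\|\hat x(\tau(x)+h)\|\le\varepsilon e^{-\lambda h}$ for all $h\ge0$.*

The proof is in the Appendix. The control objective is to have $x(t_k)\in\Phi$ at some sampling instant $t_k$, from which $\kappa$ is applied.

Fix $0<\varepsilon_f\le\varepsilon$ and let $\Phi_f=\mathcal B(\varepsilon_f)$. We describe what is known about $x_0$ by a stable bridge in the sense of [13].

**Definition 1 (Tube).** Let $0\le\beta\le\lambda\varepsilon$ and $T>0$. A *$\beta$-tube of length $T$* is a family of sets $S(t)$, $0\le t\le T$, with $x_0\in S(0)$, $S(T)\subseteq\Phi_f$, and the following property. For all $t<t'$, all $z\in S(t)$ and every constant vector $v$ with $\|v\|\le\beta$, some input steers $\dot z=f(z,u)+v$ from $z$ at time $t$ into $S(t')$ at time $t'$.

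Let $\mathcal X(T)$ be the set of states from which a nominal trajectory lies in $\Phi_f$ at time $T$. A *causal controller* is a map $w\mapsto u$ such that disturbances agreeing on $[0,t]$ produce inputs agreeing on $[0,t]$. Every well-posed feedback law, static or dynamic, defines such a map.

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $x_0\in\mathcal X(T)$, then $S(t)=\mathcal X(T-t)$ is a $0$-tube. So is $S(t)=\{\hat x(t)\}$, for any nominal trajectory from $x_0$ with $\hat x(T)\in\Phi_f$.*

*(ii) Let $\beta\le\lambda\varepsilon$. Suppose that a causal controller makes the state visit $\Phi$ during $[0,T]$ for every disturbance bounded by $\beta$. Then there is a $\beta$-tube of length $T$ with $\varepsilon_f=\varepsilon$.*

This is also proved in the Appendix. The initial feasibility required in [1] is thus the case $\beta=0$.

At the sampling instant $t_k$, the controller selects an interval $\delta_k=t_{k+1}-t_k$ and a target set $\Omega_k$, as specified in Section 4.

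**Problem 1 (OCP).** Given $x(t_k)$, weights $Q,R\succ0$ and any horizon $T_k\ge\delta_k$, minimize
$$\int_{t_k}^{t_k+T_k}\big(\hat x^{\mathsf T}Q\hat x+u^{\mathsf T}Ru\big)\,d\xi$$
subject to $\dot{\hat x}=f(\hat x,u)$, $\hat x(t_k)=x(t_k)$, $u(\xi)\in\mathcal U$ and
$$\hat x(t_k+\delta_k)\in\Omega_k.\tag{6}$$

**Remark 1.** Problem 1 involves only the nominal model. The proofs use only its constraints, so any feasible input may replace a minimizer. In particular, the infimum need not be attained. □

## 3 Feasibility analysis

A disturbance moves the state off the tube. The next result says how much of this distance a nominal plan can recover.

**Theorem 1.** *Let Assumption 1 hold and let $S$ be a $\beta$-tube. Let $0\le t<t+\delta\le T$, $x\in S(t)+\mathcal B(d)$ and*
$$\sigma>\big[e^{L\delta}d-\beta c(\delta)\big]_+.$$
*Then some nominal trajectory with $\hat x(t)=x$ satisfies $\hat x(t+\delta)\in S(t+\delta)+\mathcal B(\sigma)$.*

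**Proof.** Choose $z(t)\in S(t)$ with $\|x-z(t)\|\le d$. We drive $\hat x$ and an auxiliary state $z$ by the same input, and use a fictitious disturbance to move $z$ towards $\hat x$. Write $\tilde x=\hat x-z$.

Divide $[t,t+\delta]$ into equal pieces $[s_j,s_{j+1}]$ of length $\gamma$. Given $z(s_j)\in S(s_j)$, set
$$v_j=\beta\,\tilde x(s_j)/\|\tilde x(s_j)\|,$$
with $v_j=0$ if $\tilde x(s_j)=0$. By Definition 1, some input steers $\dot z=f(z,u)+v_j$ into $S(s_{j+1})$. Apply it also to $\hat x$. After the last piece we have $z(t+\delta)\in S(t+\delta)$.

Both trajectories stay in a compact set independent of $\gamma$. Hence $\|\dot{\tilde x}\|\le C$, with $C$ independent of $\gamma$. On the $j$-th piece,
$$\langle\tilde x(s),v_j\rangle\ge\beta\|\tilde x(s_j)\|-\beta C\gamma\ge\beta\|\tilde x(s)\|-2\beta C\gamma .$$
By Assumption 1, at almost every time at which $\|\tilde x\|>\sqrt\gamma$,
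$$\tfrac{d}{ds}\|\tilde x\|\le L\|\tilde x\|-\beta+2\beta C\sqrt\gamma.\tag{7}$$

If $\|\tilde x\|>\sqrt\gamma$ on the whole interval, integration of (7) gives
$$\|\tilde x(t+\delta)\|\le e^{L\delta}d-\beta c(\delta)+2\beta C\sqrt\gamma\,c(\delta).$$
Otherwise, we integrate from the last time at which $\|\tilde x\|\le\sqrt\gamma$ and obtain
$$\|\tilde x(t+\delta)\|\le\sqrt\gamma\,\big(e^{L\delta}+2\beta Cc(\delta)\big).$$
For small $\gamma$, both bounds are less than $\sigma$. □

## 4 Event-triggered strategy

The strategy has two stages. Up to time $T$, it uses Theorem 1 to limit the distance from the tube. The state at time $T$ may lie outside $\Phi$, and the second stage removes the remaining error by means of Lemma 1.

Choose a design level $\bar w$ with $w_{\max}<\bar w<\lambda\varepsilon$. It may be arbitrarily close to $w_{\max}$. Choose also instants $0=t_0<\dots<t_N=T$, and a number $h>0$ such that
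$$c_h:=e^{-Lh}\left(\frac{\varepsilon(1-e^{-\lambda h})}{\bar w}-c(h)\right)>0.\tag{8}$$
Every small $h$ qualifies, since the expression vanishes at $h=0$ and has derivative $\lambda\varepsilon/\bar w-1>0$ there.

For $k<N$, let $\delta_k=t_{k+1}-t_k$. Starting from $d_0=0$, define
$$d_{k+1}=\big[e^{L\delta_k}d_k-\beta c(\delta_k)\big]_++\bar w\,c(\delta_k),\qquad
\Omega_k=S(t_{k+1})+\mathcal B\big(d_{k+1}-w_{\max}c(\delta_k)\big).\tag{9}$$

For $k\ge N$, the sampling interval depends on the measurement. With $\tau_k=\tau(x(t_k))$, define
$$(\delta_k,\Omega_k)=\begin{cases}(\tau_k,\ \Phi)&\text{if }c(\tau_k)>c_h\quad\text{(ordinary step)},\\[2pt]
\big(\tau_k+h,\ \mathcal B(\varepsilon e^{-\lambda h})\big)&\text{if }c(\tau_k)\le c_h\quad\text{(final step)}.\end{cases}\tag{10}$$

A measurement need not lead to a new OCP. Let $(u^*,\hat x^*)$ be the most recent plan. As in [1], we look one sampling step ahead. The plan is retained if it is defined up to $t_{k+1}$ and
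$$\hat x^*(t_{k+1})+\mathcal B\big(e^{L\delta_k}\|x(t_k)-\hat x^*(t_k)\|\big)\subseteq\Omega_k.\tag{11}$$
By (5) with zero disturbance, $u^*$ then satisfies (6) from the measured state.

**Algorithm 1 (Event-triggered MPC).** Start with $k=0$.

1. Measure $x(t_k)$. If $x(t_k)\in\Phi$, switch permanently to $\kappa$.
2. Otherwise, compute $\delta_k$ and $\Omega_k$ from (9) or (10), and set $t_{k+1}=t_k+\delta_k$.
3. If a stored plan is defined up to $t_{k+1}$ and satisfies (11), keep it. Otherwise, solve Problem 1 and store the result.
4. Apply the stored input on $[t_k,t_{k+1})$, increase $k$ by one, and return to step 1. □

Whichever case occurs in step 3, (5) and (6) give
$$x(t_{k+1})\in\Omega_k+\mathcal B\big(w_{\max}c(\delta_k)\big).\tag{12}$$

## 5 Stability analysis

### 5.1 Convergence

Let $g=\rho-L\varepsilon_f-\beta$. Since $g=(\lambda\varepsilon-\beta)+L(\varepsilon-\varepsilon_f)$, we have $g\ge0$. For a disturbance level $\omega$ and an interval $(a,b)$ without measurements, define the margin
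$$\mu_\omega(a,b)=\beta e^{-Lb}+g\,e^{-LT}-\omega e^{-La}.\tag{13}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let a $\beta$-tube of length $T$ be given. Run Algorithm 1 with $w_{\max}<\bar w<\lambda\varepsilon$ and with $h$ satisfying (8). Suppose that*
$$\bar w<\beta e^{-L\delta_k}+g\,e^{-L(T-t_k)},\qquad k=0,\dots,N-1,\tag{14}$$
*or equivalently that $\mu:=\min_{k<N}\mu_{\bar w}(t_k,t_{k+1})>0$. Put*
$$D=\max\left\{T,\ \frac1L\ln\frac{\lambda\varepsilon-\bar w}{\mu}\right\},\qquad
M=1+\left\lceil\frac{\ln_+\big(c(D-T)/c_h\big)}{\ln(\lambda\varepsilon/\bar w)}\right\rceil.\tag{15}$$
*Then, for every disturbance bounded by $w_{\max}$, each step is well defined and each OCP is feasible. The algorithm switches to $\kappa$ at an instant $t_k\le D+h$ with $k\le N+M$, and the state stays in $\Phi$ from then on. In particular, at most $N+M$ OCPs are solved. If $D=T$, the switch occurs no later than $t_N=T$.*

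**Proof.** Invariance after the switch follows from Lemma 1(i). The argument below concerns the instants up to the switch.

*Step 1: the interval $[0,T]$.* We claim that $x(t_k)\in S(t_k)+\mathcal B(d_k)$ for $k\le N$. This holds for $k=0$. Suppose that it holds for some $k<N$. Since $\bar w>w_{\max}$, the radius in the definition of $\Omega_k$ strictly exceeds $[e^{L\delta_k}d_k-\beta c(\delta_k)]_+$. By Theorem 1, Problem 1 is feasible, and (12) gives the claim for $k+1$.

The recursion (9) can be written as
$$d_{j+1}=\max\big\{e^{L\delta_j}d_j+(\bar w-\beta)c(\delta_j),\ \bar w\,c(\delta_j)\big\}.$$
Induction with (3) yields
$$d_j=\max_{0\le k<j}\big\{\bar w\,c(t_j-t_k)-\beta c(t_j-t_{k+1})\big\},\qquad1\le j\le N.$$
Put $y_k=\rho-L\|x(t_k)\|$, so that $x(t_k)\in\Phi$ if and only if $y_k\ge\lambda\varepsilon$. From $\|x(T)\|\le\varepsilon_f+d_N$ we obtain
$$y_N-\bar w\ \ge\ \min_{k<N}\big\{g+\beta e^{L(T-t_{k+1})}-\bar we^{L(T-t_k)}\big\}=\mu e^{LT}.\tag{16}$$
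If $D=T$, then $\mu e^{LT}\ge\lambda\varepsilon-\bar w$, and hence $x(T)\in\Phi$. This proves the last assertion.

*Step 2: feasibility after $T$.* We show by induction that
$$y_k-\bar w\ge\mu e^{Lt_k}\tag{17}$$
for every $k\ge N$ with $x(t_k)\notin\Phi$. For $k=N$, this is (16).

Given (17), we have $\bar w<y_k<\lambda\varepsilon$. Thus $\tau_k$ is defined and $e^{L\tau_k}=\lambda\varepsilon/y_k$. Lemma 1(ii) shows that Problem 1 is feasible in both cases of (10).

After a final step, (12), (3) and (8) give
$$\|x(t_{k+1})\|\le\varepsilon e^{-\lambda h}+\bar w\big(e^{Lh}c_h+c(h)\big)=\varepsilon,$$
so the algorithm switches.

After an ordinary step, $\|x(t_{k+1})\|\le\varepsilon+\bar w\,c(\tau_k)$. This means $y_{k+1}\ge\lambda\varepsilon+\bar w-\bar w\lambda\varepsilon/y_k$, which we write in two ways:
$$y_{k+1}-\bar w\ge\frac{\lambda\varepsilon}{y_k}(y_k-\bar w),\qquad
\lambda\varepsilon-y_{k+1}\le\frac{\bar w}{y_k}(\lambda\varepsilon-y_k).\tag{18}$$
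As $\lambda\varepsilon/y_k=e^{L(t_{k+1}-t_k)}$, the first inequality gives (17) for $k+1$.

*Step 3: the number of steps.* For $k\ge N$ with $x(t_k)\notin\Phi$, let $\zeta_k=(\lambda\varepsilon-y_k)/(y_k-\bar w)$. By (18), $\zeta_{k+1}\le\frac{\bar w}{\lambda\varepsilon}\zeta_k$ as long as no switch occurs. By (15) and (16), $1+\zeta_N\le e^{L(D-T)}$. Therefore
$$c(\tau_k)=\frac{\lambda\varepsilon-y_k}{Ly_k}\le\frac{\zeta_k}{L}\le\Big(\frac{\bar w}{\lambda\varepsilon}\Big)^{k-N}c(D-T).$$
Unless the switch has already occurred, step $k=N+M-1$ is thus a final step.

*Step 4: the arrival time.* For $k\ge N$ with $x(t_k)\notin\Phi$, (17) gives
$$\mu e^{L(t_k+\tau_k)}\le\frac{\lambda\varepsilon}{y_k}(y_k-\bar w)\le\lambda\varepsilon-\bar w.$$
Hence $t_{k+1}\le t_k+\tau_k+h\le D+h$. □

We first specialize to the information available in [1]. With $w^*$ from (2), define for $0<\omega<w^*$
$$D_0(\omega)=T+\frac1L\ln_+\frac{\lambda\varepsilon-\omega}{\rho-L\varepsilon_f-\omega e^{LT}}.\tag{19}$$

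**Corollary 1.** *Let Assumptions 1 and 2 hold, let $x_0\in\mathcal X(T)$, and let $w_{\max}<\bar w<w^*$. Then Theorem 2 applies with $\beta=0$ and $D=D_0(\bar w)$, for every choice of $t_0,\dots,t_N$, including $N=1$. If moreover $\bar w\le(1-\alpha)\lambda\varepsilon e^{-LT}$ for some $0<\alpha<1$, then*
$$D<\min\left\{\frac T\alpha,\ T+\frac1L\ln\frac1\alpha\right\},$$
*and, for each fixed small $h$, the number $M$ is bounded independently of $T$.*

**Proof.** Use Lemma 2(i). For $\beta=0$, the minimum defining $\mu$ is attained at $k=0$. It equals $(\rho-L\varepsilon_f)e^{-LT}-\bar w>0$, which gives $D=D_0(\bar w)$.

Under the additional hypothesis, $\rho-L\varepsilon_f\ge\lambda\varepsilon$ implies
$$e^{L(D-T)}\le1+\frac{\bar we^{LT}(1-e^{-LT})}{\lambda\varepsilon-\bar we^{LT}}\le1+\frac{1-\alpha}{\alpha}(1-e^{-LT}).$$
The bounds on $D$ follow from $1-e^{-LT}<\min\{1,LT\}$ and $\ln(1+s)\le s$. Finally, $\bar w\le(1-\alpha)\lambda\varepsilon$. For fixed small $h$, this bounds both $c_h$ and $\ln(\lambda\varepsilon/\bar w)$ from below by positive constants independent of $T$. □

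Since $\varepsilon_f<\varepsilon$ in [1], every bound $w_{\max}\le\tilde w_{\max}$ falls under the second part of Corollary 1. The first optimal trajectory of [1] can serve both as the tube and as the initial stored plan.

We next compare Algorithm 1 with an arbitrary controller on a given plant.

**Corollary 2.** *Let Assumptions 1 and 2 hold and let $0<\beta\le\lambda\varepsilon$. Suppose that a causal controller makes the state visit $\Phi$ during $[0,T]$ for every disturbance bounded by $\beta$. Use the tube of Lemma 2(ii) and the period $\delta=T/N$ on $[0,T]$. If $w_{\max}<\bar w<\beta e^{-L\delta}$, then Theorem 2 applies with*
$$D=T+\frac1L\ln\frac{\lambda\varepsilon-\bar w}{\lambda\varepsilon-\bar we^{L\delta}}.$$
*Consequently, for every $w_{\max}<\beta$ and every $T'>T$, Algorithm 1 can be tuned to switch by time $T'$.*

**Proof.** Here $g=\lambda\varepsilon-\beta$, and
$$\mu_{\bar w}(t_k,t_{k+1})=e^{-Lt_{k+1}}(\beta-\bar we^{L\delta})+ge^{-LT}.$$
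This is smallest for $k=N-1$, where it equals $e^{-LT}(\lambda\varepsilon-\bar we^{L\delta})>0$. For the last statement, fix $\bar w\in(w_{\max},\beta)$ and take $\delta$ and $h$ small. □

**Remark 2 (Availability of the tube).** Corollary 1 requires no offline set computation beyond the terminal ingredients. For $\beta>0$, the tube is part of the design data, and any verified robust funnel from $x_0$ into $\Phi_f$ can be used. Finding the largest tube is a robust reachability problem, which we do not address. □

### 5.2 Optimality of the bounds

The counterexamples below belong to the narrower class treated in [1]. We call a plant *standard* if:

- $P_f=I$, and $\mathcal U$ is a box containing the origin;
- $f$ is smooth and Lipschitz in $x$ in the ordinary sense, uniformly over $\mathcal U$;
- $\kappa(x)=Kx$ takes values in $\mathcal U$ on $\Phi$, and $f(x,Kx)=-\lambda x$ there.

Then $f(0,0)=0$ and the linearization is stabilizable. With a small $R\succ0$ and $Q=4\lambda I-K^{\mathsf T}RK$, the inequality of [1, Lemma 1] holds and returns the same $\lambda$.

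**Theorem 3.** *Fix $L,\lambda,T,\omega>0$ and $0<\varepsilon_f\le\varepsilon$. In each of the following cases, there are a standard scalar linear plant with these constants and a state $x_0\in\mathcal X(T)$ for which the stated property holds under the constant disturbance $w=\omega$.*

*(i) If $\omega>w^*$, no input keeps the state in $\Phi$ from some time on.*

*(ii) If $\omega<w^*$ and $D'<D_0(\omega)$, no input brings the state into $\Phi$ by time $D'$.*

**Proof.** For $r\ge\rho$, consider
$$\dot x=Lx+u+w,\qquad|u|\le r,\qquad\kappa(x)=-(L+\lambda)x.$$
Define $x_0$ by $r-Lx_0=(r-L\varepsilon_f)e^{-LT}$. The input $u=-r$ gives $\hat x(T)=\varepsilon_f$, so $x_0\in\mathcal X(T)$.

For $w=\omega$ and any input, $y=r-\omega-Lx$ satisfies $\dot y\le Ly$. Hence $x(t)\in\Phi$ implies
$$r-L\varepsilon-\omega\le e^{L(t-T)}\big(r-L\varepsilon_f-\omega e^{LT}\big).\tag{20}$$

If $\omega<w^*$, both sides are positive, and so
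$$t\ge T+\frac1L\ln\frac{r-L\varepsilon-\omega}{r-L\varepsilon_f-\omega e^{LT}}.$$
The choice $r=\rho$ gives the logarithm in (19), and the bound tends to $T$ as $r\to\infty$. This proves (ii).

If $w^*<\omega\le\lambda\varepsilon$, take $r=\rho$. The left side of (20) is nonnegative and the right side is negative, so $\Phi$ is never reached.

If $\omega>\lambda\varepsilon$, put $l=\min\{L,\lambda\}$ and use instead
$$\dot x=-lx+(\lambda-l)u+w,\qquad|u|\le\varepsilon,\qquad\kappa(x)=-x,$$
with any $x_0\in\mathcal X(T)$. On $\Phi$ we have $\dot x\ge\omega-\lambda\varepsilon>0$, so no trajectory stays in $\Phi$. This completes (i). □

Since $D_0$ is continuous, letting $\bar w\downarrow w_{\max}$ and $h\downarrow0$ in Corollary 1 matches Theorem 3. For $\beta=0$, both the threshold and the arrival time are therefore determined exactly. Neither continuous sensing nor advance knowledge of the disturbance would improve them.

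For $\beta>0$, measurements do matter. We call a causal controller *blind on $(a,b)$* if its input on $[0,b]$ is the same for all disturbances that vanish on $[0,a]$. A *sampled controller* chooses, at each sampling instant, the next instant and the input until then, using the measurements taken so far. It is blind between consecutive sampling instants of its undisturbed run.

**Theorem 4.** *Fix $L,\lambda>0$, $0<\varepsilon_f\le\varepsilon$ and $0<\beta<\lambda\varepsilon$. Define $\ell$ by $\beta c(\ell)=\varepsilon_f$, and let $T>\ell$ and $\eta>0$. There are a standard planar plant with constants $L+\eta,\lambda,\varepsilon$, and an initial state with a $\beta$-tube of length $T+\eta$, such that the following holds.*

*Let a causal controller be blind on $(a,b)$, where $0\le a<b\le T-\ell$, and let $0<\omega<\lambda\varepsilon$. Then there is a disturbance bounded by $\omega$ under which $x(t)\in\Phi$ is possible only if*
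$$t>T\qquad\text{and}\qquad\lambda\varepsilon-\omega\le e^{Lt}\mu_\omega(a,b).\tag{21}$$
*Here $\rho$, $g$ and $\mu_\omega$ are formed with $L$ and $T$. In particular, $\Phi$ is never reached if $\mu_\omega(a,b)\le0$.*

**Proof.** *The plant.* Let $0<\gamma<\eta/4$. Take a smooth function $A:\mathbb R\to[0,\rho]$, nonincreasing on $(-\infty,T]$ and nondecreasing on $[T,\infty)$, with
$$A=\beta\ \text{ on }(-\infty,T-\ell-\gamma],\qquad A=0\ \text{ on }[T-\ell,T],\qquad A=\rho\ \text{ on }[T+\gamma,\infty).$$
For a large $V$, write $p=T+\eta/2+x_1/V$ and consider
$$\dot x_1=Vu_1+w_1,\qquad\dot x_2=Lx_2+A(p)u_2+w_2,\qquad\mathcal U=[-1,1]^2.$$
The initial state is given by $p=0$ and $x_2=0$. Thus $p$ measures progress along a route, and $A(p)$ is the control authority in the unstable direction.

The Jacobian with respect to $x$ has norm at most $L+\max|A'|/V$, which is at most $L+\eta$ for large $V$. For large $V$, we also have $p>T+\gamma$ on $\Phi$, and $\kappa(x)=(-\lambda x_1/V,\,-x_2/\varepsilon)$ maps $\Phi$ into $\mathcal U$. Then $f(x,\kappa(x))=-\lambda x$ on $\Phi$, so the plant is standard.

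*The tube.* For $0\le t\le T+\eta$, let
$$p_0(t)=\min\{(1-\beta/V)t,\ T+\eta/2\},\qquad Y(t)=\int_0^te^{L(t-s)}\big(\beta-A(p_0(s))\big)\,ds,$$
and let $S(t)=\{x:\ p=p_0(t),\ |x_2|\le[Y(t)]_+\}$.

Start in $S(t)$ with a constant disturbance $v$, $\|v\|\le\beta$. The admissible input $u_1=\dot p_0-v_1/V$ maintains $p=p_0$. The attainable values of $x_2(t')$ form an interval with centre $e^{L(t'-t)}x_2(t)+v_2c(t'-t)$ and half-length $\int_t^{t'}e^{L(t'-s)}A(p_0(s))\,ds$. We can therefore achieve
$$|x_2(t')|\le\Big[e^{L(t'-t)}[Y(t)]_++\int_t^{t'}e^{L(t'-s)}\big(\beta-A(p_0(s))\big)\,ds\Big]_+.$$
If $Y(t)\ge0$, the right side equals $[Y(t')]_+$. If $Y(t)<0$, then $A(p_0)>\beta$ at some earlier time. By monotonicity this persists, and the right side is zero. In both cases $S(t')$ is reached.

For large $V$, we have $x_1=0$ on $S(T+\eta)$. As $\gamma\to0$ and $V\to\infty$, dominated convergence gives
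$$Y(T+\eta)\to e^{L\eta}\beta c(\ell)-(\rho-\beta)c(\eta)=\varepsilon_f-g\,c(\eta)<\varepsilon_f,$$
where $g>0$ because $\beta<\lambda\varepsilon$. Fixing $\gamma$ small and then $V$ large, we obtain $S(T+\eta)\subseteq\Phi_f$.

*The lower bound.* Choose $\theta\in\{-1,1\}$ such that $\theta x_2(b)\ge0$ in the undisturbed run. Let $w=0$ on $[0,a]$ and $w=(0,\theta\omega)$ afterwards. By blindness, $u$ and $p$ agree with the undisturbed run on $[0,b]$. Variation of constants then gives, for $t\ge b$,
$$e^{-Lt}\theta x_2(t)\ge\omega\int_a^te^{-Ls}\,ds-\int_b^te^{-Ls}A(p(s))\,ds.\tag{22}$$

Suppose that $x(t)\in\Phi$, so that $p(t)>T$. Let $s_*$ be the first time at which $p=T$. Since $|\dot p|\le1$, we have $T\le s_*<t$, and $p\in[T-\ell,T]$ throughout $[s_*-\ell,s_*]$. Thus $A(p)$ vanishes on this interval. It is at most $\beta$ before the interval and at most $\rho$ after it. Using $b\le s_*-\ell$ and $\beta e^{L\ell}=\beta+L\varepsilon_f$, we find
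$$\begin{aligned}L\int_b^te^{-Ls}A(p(s))\,ds&\le\beta\big(e^{-Lb}-e^{-L(s_*-\ell)}\big)+\rho\big(e^{-Ls_*}-e^{-Lt}\big)\\&=\beta e^{-Lb}+ge^{-Ls_*}-\rho e^{-Lt}\\&\le\beta e^{-Lb}+ge^{-LT}-\rho e^{-Lt}.\end{aligned}$$
Substitution in (22) yields $L\theta x_2(t)\ge\rho-\omega-e^{Lt}\mu_\omega(a,b)$. Since $\theta x_2(t)\le\varepsilon$, we obtain (21). □

The same margin $\mu_\omega$ thus governs Theorems 2 and 4. For sampling intervals ending by $T-\ell$, condition (14) is necessary in the worst case, up to an arbitrarily small change of $L$ and $T$. Since $\ell$ does not depend on $T$, this determines the sensing cost over long horizons.

**Corollary 3.** *Fix $L,\lambda,\varepsilon,\varepsilon_f$ and $0<w_{\max}<\beta<\lambda\varepsilon$. Consider all plants satisfying Assumptions 1 and 2 with these constants, and all initial states with a $\beta$-tube of length $T$. Let $\nu(T)$ be the least number such that, for each of them, some sampled controller reaches $\Phi$ with at most $\nu(T)$ measurements under every disturbance bounded by $w_{\max}$. Then*
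$$\nu(T)=\frac{LT}{\ln(\beta/w_{\max})}+O(1)\qquad(T\to\infty),$$
*and Algorithm 1 attains this bound.*

**Proof.** For the upper bound, define $\bar w\in(w_{\max},\beta)$ by $\ln(\beta/\bar w)=\frac{T}{T+1}\ln(\beta/w_{\max})$. Take
$$N=\left\lceil\frac{L(T+1)}{\ln(\beta/w_{\max})}\right\rceil$$
equal intervals. Then $\bar w\le\beta e^{-L\delta_k}$, so $\mu\ge ge^{-LT}>0$ and $D-T\le L^{-1}\ln_+(\lambda\varepsilon/g)$. Since $\bar w<\beta<\lambda\varepsilon$, a fixed small $h$ keeps $M$ bounded. Algorithm 1 uses at most $N+M+1$ measurements up to the switch.

For the lower bound, let $T$ be large. Apply Theorem 4 with $\eta=1/T$, and with $L'=L-\eta$ and $T'=T-\eta$ in place of $L$ and $T$. The resulting plant belongs to the class considered. Let $g'$ and $\ell'$ be the corresponding constants, which stay bounded as $T\to\infty$.

Take a successful sampled controller. Its undisturbed run cannot reach $\Phi$ before $T'$. Let $0=s_0<\dots<s_{j-1}$ be the sampling instants of this run before $T'-\ell'$, and put $s_j=T'-\ell'$. By Theorem 4, each interval $(s_k,s_{k+1})$ has a positive margin at the level $w_{\max}$. With
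$$E_k=e^{L'(T'-s_k)}+\frac{g'}{\beta-w_{\max}},$$
this says that $\beta E_{k+1}>w_{\max}E_k$. Therefore $(\beta/w_{\max})^j>E_0/E_j$. Now $E_j$ is bounded, and $\ln E_0\ge L'T'=LT+O(1)$. Hence $j\ge LT/\ln(\beta/w_{\max})-O(1)$. □

**Remark 3 (Scope of the converses).** Theorems 3 and 4 and Corollary 3 concern the worst plant with the given constants. A particular plant may allow larger disturbances or fewer measurements. We do not claim that $M$ is minimal, or that (14) is necessary for intervals ending after $T-\ell$. □

## 6 Numerical example

We evaluate the guarantees in closed form for
$$\dot x_1=u_1+w_1,\qquad\dot x_2=\sin x_2+u_2+w_2,\qquad\mathcal U=[-1,1]\times[-2,2].$$
With $P_f=I$ and $\kappa(x)=(-x_1,-2x_2)$, the assumptions hold for $L=\lambda=\varepsilon=1$. Let $\varepsilon_f=0.5$ and $x_0=(10.5,0)$.

The shortest nominal transfer to $\Phi_f$ takes $T=10$, which is the most favourable value in (1). For $\alpha=0.8$, we have $\tilde w_{\max}=0.1e^{-10}$, whereas $w^*=1.5e^{-10}$.

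There is also a $0.2$-tube of length $12.5$, namely $S(t)=\{(10.5-0.8t,\,0)\}$, with the input $u=(-0.8-v_1,-v_2)$. For this tube $g=1.3$. Ten equal sampling intervals and $\bar w=0.2e^{-1.25}$ give $\mu=1.3e^{-12.5}$, and hence $D=12.5$.

| Result | Parameters | Admissible $w_{\max}$ | Arrival by | OCPs |
|---|---|---|---|---|
| [1, Theorem 2] | $\alpha=0.8$ | $4.5\times10^{-6}$ | $12.5$ | not stated |
| Corollary 1 | $N=1$, $\bar w=0.4e^{-10}$ | $1.8\times10^{-5}$ | $10$ | $1$ |
| Corollary 1 | $N=1$, $\bar w=1.4e^{-10}$, $h=0.1$ | $6.3\times10^{-5}$ | $12.41$ | $\le2$ |
| Theorem 2 | $\beta=0.2$, $N=10$ | $5.7\times10^{-2}$ | $12.5$ | $\le10$ |

For the deadline $12.5$, nominal feasibility alone gives a bound about 14 times that of [1]. With the tube, the gain exceeds four orders of magnitude.

## 7 Conclusions

For one-sided Lipschitz plants with a contracting terminal ball, we have found the exact disturbance threshold and arrival time that nominal feasibility guarantees in the worst case. An event-triggered MPC scheme with nominal predictions approaches both. Given a tube of robustness $\beta\le\lambda\varepsilon$, the same scheme tolerates every bound below $\beta e^{-L\delta}$. For fixed $0<w_{\max}<\beta<\lambda\varepsilon$, its worst-case number of measurements is optimal up to an additive constant. Sharp bounds in the presence of state constraints or measurement noise are not treated here.

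## Appendix A. Proof of Lemma 1

Let $\pi(x)=\varepsilon x/\max\{\varepsilon,\|x\|\}$ and apply the Lipschitz feedback $u=\kappa(\pi(x))$, which equals $\kappa(x)$ on $\Phi$. For $\|x\|>\varepsilon$, put $q=x/\|x\|$. Then $\pi(x)=\varepsilon q$ and $x-\pi(x)=(\|x\|-\varepsilon)q$. Assumptions 1 and 2 give
$$\langle q,f(x,u)\rangle\le L(\|x\|-\varepsilon)+\langle q,f(\pi(x),u)\rangle\le L(\|x\|-\varepsilon)-\lambda\varepsilon=L\|x\|-\rho.$$

If $\|w\|\le\lambda\varepsilon$, it follows that $\frac{d}{dt}(\|x\|-\varepsilon)\le L(\|x\|-\varepsilon)$ outside $\Phi$. By Gronwall's inequality, no trajectory can leave $\Phi$. This proves (i).

For $w=0$, we obtain $\rho-L\|\hat x(t)\|\ge e^{Lt}(\rho-L\|x\|)$ until $\Phi$ is reached. The right side equals $\lambda\varepsilon$ at $t=\tau(x)$, so $\Phi$ is reached by that time. Afterwards, Assumption 2 gives $\frac{d}{dt}\|\hat x\|^2\le-2\lambda\|\hat x\|^2$. This proves (ii). □

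## Appendix B. Proof of Lemma 2

Part (i) follows by restricting a nominal trajectory that ends in $\Phi_f$ to a subinterval.

For (ii), let $x(t;w)$ be the state under the given controller. Define
$$S(t)=\Phi\cup\big\{x(t;w):\ w\text{ is bounded by }\beta,\ \ x(s;w)\notin\Phi\text{ for all }s\le t\big\}.$$
Then $x_0\in S(0)$ and $S(T)=\Phi$. Let $t<t'$, $z\in S(t)$ and $\|v\|\le\beta$. If $z\in\Phi$, apply $\kappa$ and use Lemma 1(i).

Otherwise $z=x(t;w)$ for a disturbance as in the definition. Replace $w$ by $v$ after time $t$. By causality, the trajectory up to $t$ is unchanged. Apply the input produced by the controller until the first visit to $\Phi$, and $\kappa$ afterwards. If there is no visit by $t'$, the endpoint belongs to $S(t')$ by definition. If there is one, the endpoint belongs to $\Phi$ by Lemma 1(i). □

## References

[1] K. Hashimoto, S. Adachi, D. V. Dimarogonas. Event-triggered intermittent sampling for nonlinear model predictive control. *Automatica* 81, 2017. arXiv:1703.05088.

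[2] H. Michalska, D. Q. Mayne. Robust receding horizon control of constrained nonlinear systems. *IEEE Trans. Automatic Control* 38, 1993.

[3] H. Chen, F. Allgöwer. A quasi-infinite horizon nonlinear model predictive control scheme with guaranteed stability. *Automatica* 34, 1998.

[4] H. Li, Y. Shi. Event-triggered robust model predictive control of continuous-time nonlinear systems. *Automatica* 50, 2014.

[5] Q. Sun, J. Chen, Y. Shi. Integral-type event-triggered model predictive control of nonlinear systems with additive disturbance. *IEEE Trans. Cybernetics* 51, 2021.

[6] Z. Sun, L. Dai, K. Liu, D. V. Dimarogonas, Y. Xia. Robust self-triggered MPC with adaptive prediction horizon for perturbed nonlinear systems. *IEEE Trans. Automatic Control* 64, 4780–4787, 2019.

[7] P.-B. Wang, X.-M. Ren, D.-D. Zheng. Robust nonlinear MPC with variable prediction horizon: an adaptive event-triggered approach. *IEEE Trans. Automatic Control* 68, 3806–3813, 2023.

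[8] Z. Luo, B. Zhu. Intermittent sampling and detection event-based model predictive control for perturbed nonlinear systems. *Nonlinear Dynamics*, 2024.

[9] J. Köhler, R. Soloperto, M. A. Müller, F. Allgöwer. A computationally efficient robust model predictive control framework for uncertain nonlinear systems. arXiv:1910.12081.

[10] A. Sasfi, M. N. Zeilinger, J. Köhler. Robust adaptive MPC using control contraction metrics. arXiv:2209.11713.

[11] S. Schutz, C. Vallon, F. Borrelli. Safe adaptive-sampling control via robust M-step hold model predictive control. arXiv:2603.27374.

[12] J. Liu. Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications. arXiv:1903.06368.

[13] N. N. Krasovskii, A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[14] M. Bardi, I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.

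[15] F. L. Chernousko, A. A. Melikyan. *Game Problems of Control and Search* (in Russian). Nauka, 1978.

[16] S. A. Aleem, C. Nowzari, G. J. Pappas. Self-triggered pursuit of a single evader with uncertain information. arXiv:1512.06184.

[17] D. Maity. Optimal intermittent sensing for pursuit-evasion games. arXiv:2303.15598.
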